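\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\sln}{\mathfrak{sl}_n}

\begin{document}
\title{Memory Bounds for Finite-Time Output Feedback of Switched Linear Systems with Blind Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much memory finite-time output feedback needs for a class of switched linear systems with no observable mode. The state has dimension $n$. One mode is controllable, and its output reveals $1\le q<n$ directions of the state. The other modes are blind, i.e., they have neither input nor output, and their matrices generate a Lie algebra containing $\sln$. The modes follow a cyclic order with $q(n^2+1)$ sweeps through the blind modes per cycle, and their durations are subject to a small jitter around generic nominal values. The controller is deterministic and sees every switch. Without jitter, it need not carry any memory across a switch. For every sufficiently small positive jitter, we show that the least number of real variables it must carry, under piecewise continuous updates, is exactly $k(n-k)$ with $k=\lceil (n-q)/2\rceil$. We then consider arbitrary measurable controllers with $b$ bits of memory. If $q$ divides $n$, their best decay exponent per cycle is $b/\kappa+O(\log b)$ with $\kappa=n(n^2-q^2)/(6q)$. For $q=1$, the two constants are $\lfloor n^2/4\rfloor$ and $(n^3-n)/6$. Explicit examples are given in every dimension.
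\end{abstract}

\begin{IEEEkeywords}
Finite-Time Stability; Switched Systems; Output Feedback; Memory Lower Bounds.
\end{IEEEkeywords}

\section{Introduction}
In many switched systems, sensors and actuators are available in only some of the modes. If a single visit to such a mode reveals the whole state, then the controller can start afresh at each visit. Otherwise, it has to combine several visits, and so it has to remember something about what happened between them. This paper asks how much it has to remember.

\subsection{Finite-time stability of switched systems}
Finite-time stability (FTS) combines Lyapunov stability with exact convergence in finite time \cite{bhat}. Garg and Panagou \cite{gp} study it for switched and hybrid systems in which one finite-time stable mode acts for long enough, while other modes may be unstable. Their application is an output feedback for switched linear systems, built on an observer of order $n$. It assumes one mode that is both controllable and observable and has a dwell time. In their example, all other modes have zero input and output matrices. We keep the structure of that example, and examine how far the assumption on the distinguished mode can be weakened.

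\subsection{Feedback without an observable mode}
A switched system can be observable along a switching signal although none of its modes is observable. Tanwani, Shim and Liberzon \cite{tsl} characterize this property, and construct observers that transport partial information through the intervening modes. A recent design that switches between individually insufficient sensors is given in \cite{sakha}. Weiss \cite{weiss} studies finite-time output feedback with finite memory for switched linear systems, and shows that generically it cannot be causal. For discrete-time systems with a measured state, \cite{pag} characterizes fixed-time stabilizability, and \cite{lima} shows that stabilization never needs memory. These works do not give the least memory of an output feedback.

\subsection{Related work on memory bounds}
Data-rate theorems such as \cite{nair} constrain the channel between sensor and controller. In our problem the measurements are exact, and only storage is constrained. Lower bounds on the number of real messages in a smooth computation go back at least to Abelson \cite{abelson}.

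The closest lower bounds that we know concern a fixed unknown vector and a stream of linear equations. Raz \cite{raz} proved that, over the two-element field, solving such a stream takes quadratic memory or exponentially many equations. Dagan, Kur and Shamir \cite{dks} obtained quadratic bounds over the reals from the size of the Grassmannian. Sharan, Sidford and Valiant \cite{ssv} showed, for Gaussian regression and a range of accuracies $\varepsilon$, that $n^2/4$ bits force $\Omega(n\log\log(1/\varepsilon))$ samples. The idea that a half-solved linear system is expensive to store comes from this literature. Our model differs because the unknown moves and is acted upon, and we make no claim about the streaming problem.

\subsection{Our Contributions}
We consider one controllable mode whose observability matrix has rank $1\le q<n$, together with blind modes that satisfy a Lie rank condition. The schedule is cyclic, has $q(n^2+1)$ sweeps through the blind modes per cycle, and has generic nominal durations. Controllers are deterministic, and may be nonlinear and time-varying. Our lower bounds hold for every positive jitter in the durations, and our constructions match them when the jitter is small. We know of no earlier sharp bound for either of the following problems.

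\textbf{Exact order of finite-time output feedback}: With piecewise continuous updates, the least number of real variables carried across the switches is $k(n-k)$, where $k=\lceil(n-q)/2\rceil$. The lower bound allows unlimited discrete logic and any finite settling time. In particular, if $n\ge5$ and $n-q\ge3$, then no such controller with an $n$-dimensional state, as used in \cite{gp}, achieves FTS.

\textbf{Trade-off between bits and decay rate}: Suppose that $q$ divides $n$. With $b$ bits of memory and no continuity requirement, the best contraction per cycle is $2^{-b/\kappa+O(\log b)}$, where $\kappa=n(n^2-q^2)/(6q)$. Thus, the obstruction persists when exact convergence is replaced by fast convergence.

\subsection{Organization}
Section \ref{sec:order} introduces the model and determines the least order in Theorem \ref{th:order}. Section \ref{sec:bits} treats controllers with finitely many states in Theorem \ref{th:bits}. Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} concludes. The first two lemmas are proved in the appendices.

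\section{FTS with Real-Valued Memory}\label{sec:order}

\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\log$ for the binary logarithm, and $\sln$ for the real $n\times n$ matrices of trace zero. For nonempty compact metric spaces, $\dim$ is the covering dimension. We use the following facts \cite[Chs.~III, IV, VI]{hw}:
\begin{itemize}
\item[(D1)] $\dim$ is a topological invariant, is monotone under inclusion, and satisfies $\dim[0,1]^m=m$;
\item[(D2)] $\dim(X\times Y)\le\dim X+\dim Y$;
\item[(D3)] every continuous map $X\to\R^d$ has a nonempty fiber of dimension at least $\dim X-d$.
\end{itemize}

Consider the system
\begin{equation}\label{sys}
\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x,
\end{equation}
where $x\in\R^n$, and the external switching signal $\sigma$ takes values in $\{F,1,\dots,N\}$.

\begin{Assumption}\label{as:F}
The pair $(A_F,B_F)$ is controllable, and the observability matrix of $(A_F,C_F)$ has rank $q$ with $1\le q<n$.
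\end{Assumption}

\begin{Assumption}\label{as:blind}
The modes $i=1,\dots,N$ are blind, i.e., $B_i=0$ and $C_i=0$. The Lie algebra generated by $A_1,\dots,A_N$ contains $\sln$.
\end{Assumption}

We choose coordinates in which the unobservable subspace of mode $F$ is the kernel of $P=[I_q\ \ 0]$.

A \emph{sweep} is the mode sequence $1,\dots,N$, and a \emph{phase} consists of $n^2+1$ sweeps. We write $R(\tau)$ for the transition matrix of a phase with vector of durations $\tau$. A \emph{cycle} is one activation of $F$ followed by $q$ phases, and its \emph{timing} is the vector of all its durations. Cycles are numbered $p=0,1,\dots$.

Fix a nominal timing $\bar\theta$ with positive entries. Let $\Phi$ be the zero-input transition matrix of the nominal cycle, and let $t_d=\frac12\min_j\bar\theta_j$. For $0<\delta\le t_d$, the class $\Pi_\delta$ consists of all sequences of cycles in which every duration is within $\delta$ of its nominal value. In particular, every mode has dwell time $t_d$.

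\begin{Definition}
(\textbf{Regular timing}): The timing $\bar\theta$ is regular if:
\begin{itemize}
\item[(R1)] for the nominal durations $\bar\tau$ of each phase, the derivative $DR(\bar\tau)$ maps $\{\nu:\sum_j\nu_j=0\}$ onto a space containing $R(\bar\tau)\sln$;
\item[(R2)] any $n$ consecutive rows of the stack $P,P\Phi,P\Phi^2,\dots$ are linearly independent.
\end{itemize}
\end{Definition}

A trace-zero matrix can be prescribed arbitrarily on $m\le n-1$ independent vectors $v_1,\dots,v_m$. Hence, (R1) implies that
\begin{equation}\label{frame}
\tau\mapsto\big(R(\tau)v_1,\dots,R(\tau)v_m\big)\in\R^{mn}
\end{equation}
is a submersion at $\bar\tau$ on the hyperplane $\mathcal H=\{\tau:\sum_j\tau_j=\sum_j\bar\tau_j\}$.

\begin{Lemma}\label{lem:reg}
Let Assumptions \ref{as:F} and \ref{as:blind} hold.
\begin{itemize}
\item[(i)] Almost every timing is regular.
\item[(ii)] For a phase of a regular timing, let $\tau$ be uniformly distributed on a sufficiently small ball $\mathcal T\subset\mathcal H$ centered at $\bar\tau$. Then the vector \eqref{frame} has a probability density that is bounded uniformly over all orthonormal $v_1,\dots,v_m$ with $m\le n-1$.
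\end{itemize}
\end{Lemma}
\noindent See Appendix \ref{app:reg} for the proof.

\begin{Definition}
(\textbf{Controller}): Let $0=t_0<t_1<\cdots$ be the switching instants. A controller consists of a set $Z$, a fixed initial memory $z(0)\in Z$, and maps $U_j,G_j$ such that, for $t\in[t_j,t_{j+1})$,
\begin{align*}
u(t)&=U_j\big(z(t_j),\sigma(t_j),t_j,t,y|_{[t_j,t]}\big),\\
z(t_{j+1})&=G_j\big(z(t_j),\sigma(t_j),t_j,t_{j+1},y|_{[t_j,t_{j+1})}\big).
\end{align*}
On each such interval, the closed loop is required to have a unique solution from every state and memory value.
\end{Definition}

Thus, the controller knows the time, the mode and the number of past switches. It may compute anything between two switches, and only what it carries across a switch is counted.

\begin{Definition}\label{def:order}
(\textbf{Order}): A controller has order $d$ if $Z=\mathbb N\times\R^d$ and its updates in the blind modes are piecewise continuous functions of $(z(t_j),t_j,t_{j+1})$. Here, piecewise continuous means that the domain is a countable union of relatively closed sets, on each of which the map is continuous.
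\end{Definition}

Some such restriction is needed, since otherwise one real number could encode many. The definition covers every well-posed differential equation in $\R^d$ with continuous right-hand side and continuous resets at the switches. No Lipschitz condition is imposed, which matters because finite-time designs are typically not Lipschitz.

We say that a controller \emph{achieves FTS} on a class $\Pi$ if $x=0$ is Lyapunov stable for every $\sigma\in\Pi$, and there is a neighborhood of the origin from which, for every $\sigma\in\Pi$, every solution is zero after a finite time.

The next lemma describes what can happen during one activation of $F$. Its second part is a generalized hold in the sense of \cite{kabamba}.

\begin{Lemma}\label{lem:act}
Let $F$ be active on $[s,s+\tau)$ with $\tau\ge t_d$.
\begin{itemize}
\item[(i)] Under any controller, $x(s+\tau)=e^{\tau A_F}x(s)+w$, where $w$ and $z(s+\tau)$ depend on $x(s)$ only through $Px(s)$.
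\item[(ii)] For any $K\in\R^{n\times q}$ known at time $s$, there is an input, linear in $y$, that yields
\[
x(s+\tau)=e^{\tau A_F}(I-KP)x(s).
\]
Meanwhile $\|x(t)\|\le c(1+\|K\|)\|x(s)\|$, with $c$ uniform over bounded $\tau$.
\end{itemize}
\end{Lemma}
\noindent See Appendix \ref{app:act} for the proof.

\subsection{Main result}
We first show that a controller of low order loses a dimension of knowledge during each phase.

\begin{Lemma}\label{lem:grow}
Let $\bar\theta$ be regular, let $1\le m\le n-1$, and consider a controller of order $d<m(n-m)$. Fix a phase, its starting time, its starting memory, and independent vectors $v_1,\dots,v_m$. Then there are a memory value $z'$ and a compact set $S'$ with $\dim S'\ge m+1$ such that every pair $(x',z')$ with $x'\in S'$ is reached from some $v_i$ by durations $\tau\in\mathcal H$ within $\delta$ of $\bar\tau$.
\end{Lemma}
\begin{proof}
Since \eqref{frame} is a submersion, it is injective on some closed $mn$-dimensional cube of admissible durations in $\mathcal H$. The output vanishes during the phase, so the final memory depends only on $\tau$. This dependence is a composition of piecewise continuous maps, and is therefore piecewise continuous. By Baire's theorem, it is continuous on a smaller cube, where its $\mathbb N$-component is constant.

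By (D3), some value $z'$ is taken on a compact subset $Q$ of that cube with
\[
\dim Q\ge mn-d>m^2 .
\]
Let $S'=\{R(\tau)v_i:\tau\in Q,\ i\le m\}$. The map \eqref{frame} embeds $Q$ in $(S')^m$. Hence, (D1) and (D2) give $m\dim S'>m^2$.
\end{proof}

\begin{Theorem}\label{th:order}
Let Assumptions \ref{as:F} and \ref{as:blind} hold, let $\bar\theta$ be regular, and set
\[
k=\Big\lceil\frac{n-q}{2}\Big\rceil,\qquad d^*=k(n-k).
\]
\begin{itemize}
\item[(i)] For every $\delta\in(0,t_d]$ and every controller of order $d<d^*$, every nonempty open set contains an initial state from which, for some $\sigma\in\Pi_\delta$, the solution is nonzero at the end of every activation of $F$.
\item[(ii)] For all sufficiently small $\delta$, there are a controller of order $d^*$ and a constant $C$ such that, for every $\sigma\in\Pi_\delta$, every solution satisfies $\|x(t)\|\le C\|x(0)\|$ and is zero after $\lceil n/q\rceil+1$ cycles.
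\end{itemize}
Hence, for small $\delta$, the least order that achieves FTS on $\Pi_\delta$ is $d^*$.
\end{Theorem}

\begin{proof}
We begin with (i). We give each activation its nominal duration and each phase its nominal total duration. All solutions considered therefore start each activation and each phase at the same times.

Suppose that, at the start of a cycle, all points of a compact set $S$ with
\begin{equation}\label{inv}
\dim S\ge n-k+1
\end{equation}
can be reached with the same memory value. For the first cycle, we take a closed ball in the given open set. By (D3), some slice $S\cap\{Px=\eta\}$ has dimension at least $m_0=n-k+1-q$. Note that $m_0\ge k$, because $2k\le n-q+1$. By Lemma \ref{lem:act}(i), the activation applies one invertible affine map to this slice and produces one memory value. The image has dimension at least $m_0$.

By (D1), a compact subset of $\R^n$ of dimension at least $m$ contains $m$ independent vectors. Moreover,
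\[
m(n-m)\ge d^*>d\quad\text{for } k\le m\le n-k .
\]
We can thus apply Lemma \ref{lem:grow} to the $q$ phases in turn, with $m=m_0,m_0+1,\dots,n-k$. This restores \eqref{inv} at the start of the next cycle, again with a common memory value.

Let $X_p$ be the set of $m_0$ independent vectors chosen after the activation in cycle $p$. By construction, each point of $X_{p+1}$ is reached from some point of $X_p$, with the chosen memory values at both ends. The sets $X_p$ are finite, so K\H{o}nig's lemma gives an infinite chain of such transitions. Concatenating them gives a signal in $\Pi_\delta$ and a solution that starts in the ball and visits every $X_p$. Since $0\notin X_p$, this proves (i).

Next, we prove (ii). Choose $a\in\{1,\dots,q\}$ with $a\equiv k\pmod q$. Let $P_0$ consist of the last $a$ rows of $P$, and let $P_p=P$ for $p\ge1$. The controller stores a subspace $E$ that contains the state, starting with $E=\R^n$.
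\begin{itemize}
\item In the activation of cycle $p$, it uses Lemma \ref{lem:act}(ii) to subtract from $x$ the least-norm vector $v\in E$ with $P_pv=P_px$. It replaces $E$ by $e^{\tau A_F}(E\cap\ker P_p)$.
\item After a blind mode $i$ of duration $\tau$, it replaces $E$ by $e^{\tau A_i}E$.
\end{itemize}
Both steps preserve $x\in E$. Let $\Phi_p$ be the actual zero-input transition matrix of cycle $p$. After the activation in cycle $p$, the space $E$ is an isomorphic image of the common kernel of
\[
P_0,\quad P\Phi_0,\quad\dots,\quad P\Phi_{p-1}\cdots\Phi_0 .
\]
For the nominal timing, these are $a+pq$ consecutive rows of the stack in (R2). By continuity, for small $\delta$ and $p\le\lceil n/q\rceil$,
\begin{equation}\label{dims}
\dim E=\max\{n-a-pq,\,0\}.
\end{equation}
This gives the settling time. It also shows that the rank of $P_p$ on $E$ does not depend on the timings. The gains are therefore continuous functions on a compact set of timings, which gives the constant $C$.

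Every nonzero dimension $m$ in \eqref{dims} is congruent to $n-k$ modulo $q$. Hence, either $m\ge n-k$ or $m\le n-k-q\le k$, and in both cases $m(n-m)\le d^*$. We store $E$ by a basis in reduced row echelon form. This takes a discrete label for the pivots and at most $m(n-m)$ real entries. The update is continuous wherever the old and new pivots are fixed. Each such set is locally closed, and so is a countable union of closed sets. Making the update constant on unused memory values gives a controller of order $d^*$.
\end{proof}

For $q=1$, the same order suffices without any cyclic structure or bound on the jitter.

\begin{Cor}\label{cor:all}
Let Assumptions \ref{as:F} and \ref{as:blind} hold with $q=1$. Let $\Pi$ consist of all non-Zeno signals with dwell time $t_d$ in mode $F$ along which the zero-input output determines $x(0)$. The least order that achieves FTS on $\Pi$ is $\lfloor n^2/4\rfloor$.
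\end{Cor}
\begin{proof}
Here $d^*=\lfloor n^2/4\rfloor$. Take a regular timing with all entries at least $2t_d$. By (R2), $\Pi_\delta\subset\Pi$ for small $\delta$, which gives the lower bound. Conversely, the controller above has $P_0=P$, so it reaches $E=\{0\}$ along every $\sigma\in\Pi$. Every subspace takes at most $\lfloor n^2/4\rfloor$ real entries. For fixed $\sigma$, the solution is linear in $x(0)$ and vanishes after a fixed time, which gives stability.
\end{proof}

\subsection{Discussion on the main result}
\textbf{The role of jitter}: If $\delta=0$, then $E$ is determined by the number of past switches, and no memory is needed. If $q=n$, as in \cite{gp}, then Lemma \ref{lem:act}(ii) with $K=I$ needs no memory either. The cost $d^*$ appears as soon as both conditions fail. It cannot be reduced by giving mode $F$ a larger share of the cycle, since regular timings are dense.

\textbf{Memory between switches}: The controller in Theorem \ref{th:order}(ii) needs only a timer and $q$ integrators, which recover $Px$, in addition to $E$. It can therefore be run with $d^*+q+1$ real variables at all times.

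\textbf{Controllability cannot be traded for memory}: Suppose that the controllable subspace $\mathcal R$ of mode $F$ were proper. A state outside $\mathcal R$ stays outside $\mathcal R$ during an activation. By \eqref{frame} with $m=1$, the last phase of a cycle can take any nonzero state outside $\mathcal R$. So no controller would achieve FTS. This is similar to the obstruction in \cite{weiss}.

\textbf{The length of a phase}: Many switches between activations are needed for a bound of this kind. With few switches, the controller could simply store their durations. We have not optimized the number $n^2+1$ of sweeps.

\section{Decay Rates with Finite Memory}\label{sec:bits}

\subsection{Rate result}
A controller \emph{has $b$ bits}, where $b\in\mathbb N$, if $|Z|\le2^b$ and its closed-loop transition maps between consecutive switches are Borel measurable. It \emph{attains the rate} $\lambda$ if, for some $C$,
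\[
\|x(t)\|\le C\,2^{-\lambda p}\|x(0)\|
\]
holds for all $x(0)$, all $\sigma\in\Pi_\delta$, all $p$ and all $t$ in cycle $p$. The constant $C$ may depend on the controller. Let $\lambda(b)$ be the supremum of the rates attained with $b$ bits.

\begin{Theorem}\label{th:bits}
Let Assumptions \ref{as:F} and \ref{as:blind} hold, let $\bar\theta$ be regular, and suppose that $r=n/q$ is an integer. Set
\[
\kappa=q^2\binom{r+1}{3}=\frac{n(n^2-q^2)}{6q}.
\]
For every sufficiently small $\delta>0$, there is $c$ such that, for all large $b$,
\begin{equation}\label{law}
\frac b\kappa-c\le\lambda(b)\le\frac b\kappa+c\log b .
\end{equation}
The upper bound on $\lambda(b)$ holds for every $\delta\in(0,t_d]$.
\end{Theorem}

The next two subsections prove the two inequalities. The letter $c$ denotes positive constants that may change from line to line. They depend only on the system, $\bar\theta$ and $\delta$.

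\subsection{A controller with $b$ bits}
The controller confines the state to an ellipsoid whose axes have lengths proportional to $1,\varepsilon,\dots,\varepsilon^{r-1}$. Each activation removes the $q$ longest axes.

\begin{proof}[Proof of the first inequality in \eqref{law}]
By (R2), we can use $Px,P\Phi x,\dots,P\Phi^{r-1}x$ as coordinates. Then $P$ selects the first of $r$ blocks of size $q$, and block $i$ of $\Phi x$ is block $i+1$ of $x$ for $i<r$.

Let $\mathcal L$ be the group of block lower triangular matrices with identity diagonal blocks. Write $L_1,\dots,L_r$ for the block columns of $L\in\mathcal L$. The form of $\Phi$ shows that
\[
L^\sharp=[\Phi L_2\ \cdots\ \Phi L_r\ \ L_r]\in\mathcal L .
\]
For $0<\varepsilon<1$, let $\Delta=\diag(I_q,\varepsilon I_q,\dots,\varepsilon^{r-1}I_q)$. Let $\Gamma$ be the set of $L\in\mathcal L$ for which $\Delta^{-1}L\Delta$ has integer entries. The memory will be an element $L\in\Gamma$, initially $I$. To it we associate the Lyapunov function
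\[
V_L(w)=\|\Delta^{-1}L^{-1}w\|.
\]

We first describe a rounding rule. Let $Y$ be within $O(\delta)$ of a fixed bounded subset of $\mathcal L$. For small $\delta$, it factors as $Y=\tilde LU$, where $\tilde L\in\mathcal L$ and $U=I+O(\delta)$ is block upper triangular. From each block row $i$ of $\Delta^{-1}\tilde L\Delta$, subtract integer combinations of block rows $i-1,\dots,1$, in that order. This is the size reduction of \cite{lll}. It gives
\[
\tilde L=L^+\Delta Q\Delta^{-1},
\]
where $L^+\in\Gamma$ and $Q\in\mathcal L$ has off-diagonal entries in $[-\frac12,\frac12)$. Since $\Delta Q\Delta^{-1}=I+O(\varepsilon)$, we have $L^+=Y+O(\delta+\varepsilon)$. Since $U$ is block upper triangular, we also have
\begin{equation}\label{round}
V_{L^+}(Y\Delta\xi)=\|Q\Delta^{-1}U\Delta\xi\|\le c\|\xi\|
\quad\text{for all }\xi .
\end{equation}

At the end of each interval of a cycle, let $w=\Psi x$, where $\Psi$ is the nominal transition matrix of the rest of the cycle. Thus $w=x$ between cycles. Write $w=L\Delta\xi$, so that $V_L(w)=\|\xi\|$.

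A blind interval gives $w^+=Jw$, where $J=I+O(\delta)$ is known to the controller at the end of the interval. The controller rounds $Y=JL$ to $L^+$. By \eqref{round}, $V_{L^+}(w^+)\le cV_L(w)$.

In an activation, $Px$ equals the first block $\xi_1$ of $\xi$. The controller applies Lemma \ref{lem:act}(ii) with $K=L_1$. For a known $J=I+O(\delta)$, this gives
\[
w^+=J\Phi\sum_{i=2}^r\varepsilon^{i-1}L_i\xi_i
=\varepsilon JL^\sharp\Delta\,(\xi_2,\dots,\xi_r,0).
\]
The controller rounds $Y=JL^\sharp$. By \eqref{round}, $V_{L^+}(w^+)\le c\varepsilon V_L(w)$.

It remains to check that $L$ stays bounded. Put $\beta_r=1$ and $\beta_i=\|\Phi\|\beta_{i+1}+1$. Suppose that $\|L_i\|\le\beta_i$ for all $i$ at the start of a cycle, as is true for $L=I$. Then $\|L_i^\sharp\|\le\beta_i-1$ for $i<r$. A cycle has a fixed number of intervals, so all its memory values are within $O(\delta+\varepsilon)$ of $L^\sharp$. The last block column never changes. Hence, for small $\delta$ and $\varepsilon$, the bounds hold again at the start of the next cycle.

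The entries in block $(i,j)$ of an element of $\Gamma$ lie in $\varepsilon^{i-j}\mathbb Z$, and $q^2\sum_{i>j}(i-j)=\kappa$. The controller therefore uses at most $c\varepsilon^{-\kappa}$ memory values. Each cycle multiplies $V_L$ by at most $c\varepsilon$. Moreover, $\|w\|\le cV_L(w)$ and the gains are bounded. Choosing $\varepsilon$ as a suitable constant times $2^{-b/\kappa}$ gives the rate $b/\kappa-c$.
\end{proof}

\subsection{Limit on the rate of every controller}
For a nonlinear controller, the states consistent with one memory value need not form a regular set. We measure the widths of this set by drawing independent samples from it. Small widths at later times make the coming outputs predictable, and we show that this predictability must be paid for in memory.

\begin{proof}[Proof of the second inequality in \eqref{law}]
Let a controller with $b\ge2$ bits attain a rate $\lambda>0$.

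\emph{Step 1: A random switching signal.}
Keep all durations nominal, except for the vector $\tau_p$ of durations of the last phase of cycle $p$. It ranges over a ball $\mathcal T$ as in Lemma \ref{lem:reg}(ii), of radius at most $\delta$. Let $R_p=R(\tau_p)$. Let $(x_p,z_p)$ and $(x_p',z_p')$ be the state and memory at the start and at the end of that phase. These instants do not depend on the vectors $\tau_p$. By Lemma \ref{lem:act}(i), there are Borel maps $\chi_p,w_p,\psi_p$ with
\begin{equation}\label{rec}
\begin{aligned}
x_p'&=R_px_p, & x_{p+1}&=Hx_p'+w_p(z_p',Px_p'),\\
z_p'&=\chi_p(z_p,\tau_p), & z_{p+1}&=\psi_p(z_p',Px_p'),
\end{aligned}
\end{equation}
where $H=R(\bar\tau)^{-1}\Phi$. Let $O_p$ be the $n\times n$ matrix with the $r$ block rows
\[
P,\quad PR_{p+1}H,\quad PR_{p+2}HR_{p+1}H,\quad\dots
\]
By (R2), we can take $\mathcal T$ so small that $\|O_p\|,\|O_p^{-1}\|\le c$.

Two distinct initial states with the same value of $Px(0)$ give distinct values of $x_0$. So we can fix an initial state with $x_0\ne0$. The supremum of $2^{\lambda p}\|x_p\|$ over all $p$ and all choices of durations is then positive and finite. Fix a finite history that attains at least half of it. Renumber the cycles from that point and rescale the state, which preserves the form of \eqref{rec}. We obtain
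\begin{equation}\label{norm}
\|x_0\|=1,\qquad\|x_p\|\le2^{1-\lambda p}
\end{equation}
for every continuation. From now on, $\tau_0,\tau_1,\dots$ are independent and uniform on $\mathcal T$.

\emph{Step 2: Widths.}
Let $m=n-q$. For each $p\ge1$ and $\zeta\in Z$, draw samples $X_p^1(\zeta),\dots,X_p^m(\zeta)$ from the law of $x_p$ given $z_p=\zeta$. All samples are independent of each other and of the durations. If $z_p=\zeta$ has probability zero, use fixed linearly independent vectors instead. For $1\le i\le m$, let $E_p^i(\zeta)$ be the span of the first $i-1$ samples, and define
\[
\rho_i(p)=\dist\big(x_p,E_p^i(z_p)\big),\qquad a_i(p)=-\Ex\log\rho_i(p).
\]
Note that $\rho_i(p)\le\rho_1(p)=\|x_p\|$. We claim that
\begin{equation}\label{apriori}
a_i(p)\ge\lambda p-1,\qquad \Ex|\log\rho_i(p)|\le cbp .
\end{equation}

The first bound follows from \eqref{norm}. For the second, condition on the samples and on $x_p\ne0$. By Lemma \ref{lem:reg}(ii), $x_p'$ has density at most $c\|x_p\|^{-n}$, and it lies in a ball of radius $c\|x_p\|$. Fix $\zeta,\zeta'\in Z$ and $s>0$, and put $E=E_{p+1}^i(\zeta')$. Since $\dim E<m$, some unit vector in $\ker P$ is orthogonal to $H^{-1}E$. On any line in that direction, the points $v$ with
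\[
\dist\big(Hv+w_p(\zeta,Pv),E\big)\le s\|x_p\|
\]
lie in a segment of length $cs\|x_p\|$. So $x_p'$ is such a point with probability at most $cs$. Summing over $\zeta$ and $\zeta'$ gives
\[
\Pr\big(\rho_i(p+1)\le s\|x_p\|\big)\le c\,4^bs .
\]
Integrating this tail bound shows that the positive part of $\log(\|x_p\|/\rho_i(p+1))$ has mean at most $2b+c$. Since $\rho_i\le2$, the claim follows by induction on $p$. In particular, $\rho_i(p)>0$ almost surely, and hence each list of $m$ samples is almost surely linearly independent.

\emph{Step 3: Prediction errors.}
Let $o_1,\dots,o_n$ be the rows of $O_pR_p$. Let $\hat x$ be the point of $E_p^i(z_p)$ with $o_j\hat x=o_jx_p$ for all $j<i$, and set $\hat x=0$ if there is no unique such point. Define
\[
e_i(p)=o_i(x_p-\hat x).
\]
Let $W$ be the matrix with rows $o_1,\dots,o_{i-1}$. Let the columns of $V$ be an orthonormal basis of $E_p^i(z_p)$, and put $\gamma=|\det WV|$, with $\gamma=1$ if $i=1$. If $\gamma>0$ and $v$ is the component of $x_p$ orthogonal to $E_p^i(z_p)$, then $x_p-\hat x=v-V(WV)^{-1}Wv$. As $W$ is bounded, Cramer's rule gives
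\begin{equation}\label{err}
|e_i(p)|\le c\rho_i(p)/\gamma .
\end{equation}
The pair $(V,O_p)$ is independent of $\tau_p$. Given this pair, $R_pV$ has bounded density and bounded support by Lemma \ref{lem:reg}(ii). The same then holds for $WV$, because $O_p$ and $O_p^{-1}$ are bounded. Since $\log|\det(\cdot)|$ is locally integrable, $\Ex|\log\gamma|\le c$.

The function
\[
\varphi(s)=\frac1{2\pi|s|\,(1+\ln^2|s|)}
\]
is a probability density on $\R$. It is nonincreasing in $|s|$, and
\[
\log\varphi(s)\ge-\log|s|-2\log\big(1+\big|\log|s|\big|\big)-c .
\]
Apply this to the right-hand side of \eqref{err}. Jensen's inequality and \eqref{apriori} then give
\begin{equation}\label{score}
\Ex\log\varphi(e_i(p))\ge a_i(p)-c\log b,\quad 1\le p\le b+r,
\end{equation}
and the integrand is bounded below by an integrable variable.

\emph{Step 4: A volume bound.}
Fix $1\le p\le b$, and let $\omega$ collect the durations and samples of all cycles after $p$. Through \eqref{rec}, the errors $e_i(p+h)$ with $h\ge1$ are functions of $(x_p',z_p',\omega)$. The same formulas define them when $(x'_p,z'_p)$ is replaced by any $(v,\zeta)\in\R^n\times Z$. For $1\le g\le r-1$, let $\mathcal I_g=\{(g-1)q+1,\dots,gq\}$ and
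\[
f_g(v,\zeta,\omega)=\prod_{h=1}^{r-g}\ \prod_{i\in\mathcal I_g}\varphi\big(e_i(p+h)\big).
\]
We claim that, for every ball $B$ of radius $s$,
\begin{equation}\label{vol}
\int_Bf_g(v,\zeta,\omega)\,dv\le c\,s^{gq}.
\end{equation}

Fix $\zeta$ and $\omega$, and use the scalar coordinates $(\xi_1,\dots,\xi_n)=O_pv$. By induction on $h$ in \eqref{rec}, both $z_{p+h}$ and
\[
x_{p+h}-HR_{p+h-1}\cdots HR_{p+1}Hv
\]
are functions of $\xi_1,\dots,\xi_{hq}$ alone. For $h=1$, the subtracted term is $Hv$. Hence, for $hq+j\le n$, entry $j$ of $O_{p+h}R_{p+h}x_{p+h}$ is $\xi_{hq+j}$ plus a function of $\xi_1,\dots,\xi_{hq}$. It follows that $e_i(p+h)$ is $\xi_{hq+i}$ plus a function of $\xi_1,\dots,\xi_{hq+i-1}$.

In the product $f_g$, the index $hq+i$ takes each of the values $gq+1,\dots,n$ exactly once. Integrating over $\xi_n,\dots,\xi_{gq+1}\in\R$, in that order, therefore gives $1$. On $B$, each of the other $gq$ coordinates ranges over an interval of length at most $cs$. This proves \eqref{vol}.

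\emph{Step 5: The cost of one cycle.}
Write $X^i=X_p^i(z_p)$ and $\hat\rho_i=\dist(X^i,E_p^i(z_p))$. For $\zeta\in Z$, let
\[
M(\zeta)=\prod_{g=1}^{r-1}\ \prod_{i\in\mathcal I_g}\hat\rho_i^{\,n-gq}\,f_g(R_pX^i,\zeta,\omega).
\]
Condition on $z_p$, $X^1,\dots,X^m$ and $\omega$, which are jointly independent of $\tau_p$. Let $v_1,\dots,v_m$ be the Gram--Schmidt orthonormalization of the samples, and put $u_i=R_pv_i$. Then $R_pX^i$ is $\hat\rho_iu_i$ plus a fixed linear combination of $u_1,\dots,u_{i-1}$. By Lemma \ref{lem:reg}(ii), the density of $(u_1,\dots,u_m)$ is at most $c$, and it vanishes unless all $\|u_i\|\le c$. By \eqref{vol}, for every $v\in\R^n$,
\[
\int_{\|u\|\le c}\hat\rho_i^{\,n-gq}f_g(\hat\rho_iu+v,\zeta,\omega)\,du\le c .
\]
Integrating over $u_m,\dots,u_1$, in that order, gives $\Ex M(\zeta)\le c$. Consequently,
\[
\Ex M(z_p')\le\sum_{\zeta\in Z}\Ex M(\zeta)\le c\,2^b,
\]
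and Jensen's inequality yields
\begin{equation}\label{jensen}
\Ex\log M(z_p')\le b+c .
\end{equation}

For each $i$, the law of $(z_p,X^1,\dots,X^i,\tau_p,\omega)$ is unchanged if $X^i$ is replaced by $x_p$. Also, $z_p'$ depends only on $(z_p,\tau_p)$, because the phase is blind. Therefore $\Ex\log\hat\rho_i=-a_i(p)$, and $f_g(R_pX^i,z_p',\omega)$ has the same law as $f_g(x_p',z_p',\omega)$. Put $\Lambda_g(p)=\sum_{i\in\mathcal I_g}a_i(p)$. Substituting \eqref{score} into \eqref{jensen}, and using $n-gq=q(r-g)$, we obtain
\begin{equation}\label{step}
q\sum_{g=1}^{r-1}\sum_{h=1}^{r-g}\big(\Lambda_g(p+h)-\Lambda_g(p)\big)\le b+c\log b .
\end{equation}

\emph{Step 6: Summation.}
Sum \eqref{step} over $p=1,\dots,b$. For each pair $(g,h)$, the differences telescope, and \eqref{apriori} gives
\[
\sum_{p=b+1}^{b+h}\Lambda_g(p)-\sum_{p=1}^{h}\Lambda_g(p)\ge hq\lambda b-cb .
\]
Since $q^2\sum_{g=1}^{r-1}\sum_{h=1}^{r-g}h=\kappa$, it follows that
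\[
\kappa\lambda b-cb\le b\,(b+c\log b).
\]
Dividing by $\kappa b$ completes the proof.
\end{proof}

\begin{Remark}
The $m$-dimensional subspaces of $\R^n$ form a manifold of dimension $m(n-m)$. For $q=1$,
\[
d^*=\max_{0<m<n}m(n-m),\qquad\kappa=\sum_{0<m<n}m(n-m).
\]
The finite-time controller passes through these manifolds one after another, and pays for the largest. The controller with $b$ bits keeps a subspace of every dimension at once, each at its own scale, and pays for all of them.
\end{Remark}

\section{Examples}\label{sec:ex}

\subsection{Example 1: A planar system with five modes}
In the output-feedback example of \cite{gp}, mode $F$ is a double integrator with a position sensor, and the other four modes are blind. Two of their matrices are
\[
\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad\begin{bmatrix}-1&0\\0&-1.2\end{bmatrix}.
\]
The first matrix and the commutator of the two span the off-diagonal matrices, so Assumption \ref{as:blind} holds. Replace the position sensor by a velocity sensor. Then $q=1$ and $d^*=\kappa=1$. For a regular timing and small jitter, one real variable achieves FTS, while no amount of discrete memory does. With $b$ bits, the best rate is $b+O(\log b)$.

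\subsection{Example 2: A chain of integrators}
Let mode $F$ be
\[
\dot x_1=x_2,\ \dots,\ \dot x_{n-1}=x_n,\ \dot x_n=u,\qquad y=x_{n-q+1},
\]
which satisfies Assumption \ref{as:F} for $1\le q<n$. Take two blind modes, with $A_1=\diag(2,4,\dots,2^n)$ and with all entries of $A_2$ equal to one. The off-diagonal matrix units are eigenvectors of $X\mapsto[A_1,X]$, with the distinct nonzero eigenvalues $2^i-2^j$. Polynomials in this map, applied to $A_2$, therefore produce each of them. They generate $\sln$, so Assumption \ref{as:blind} holds.

Let $n=10$, with a regular timing and small jitter. A sensor on $x_1$ makes mode $F$ observable, and no memory is needed. A sensor on $x_2$ requires $9$ real variables. A sensor on $x_{10}$ requires $25$, and with finite memory each further halving of the contraction per cycle asymptotically costs $165$ bits.

\section{Conclusions and Future Work}\label{sec:concl}
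We considered switched linear systems with one controllable, partially observable mode and with blind modes that satisfy a Lie rank condition. For long cyclic schedules with generic nominal durations and small jitter, we found the exact order of finite-time output feedback. When $q$ divides $n$, we also found the best decay rate with $b$ bits, up to an additive $O(\log b)$. In this setting, the observability assumption of \cite{gp} can be removed at a known cost in memory, while the controllability assumption cannot be removed.

We have not determined the constant in Theorem \ref{th:bits} when $q$ does not divide $n$, nor whether the term $\log b$ is necessary. It also remains to find how both bounds change when only a few switches occur between activations, or when the blind modes generate a smaller Lie algebra.

\appendices
\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}
\begin{proof}
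For (R1), we use the accessibility argument of \cite{krener}. Let $\mathfrak g$ be the Lie algebra generated by the pairs $(A_i,1)$ in $\R^{n\times n}\oplus\R$, where the second summand is central. Its first projection contains $\sln=[\sln,\sln]$, and so $\mathfrak g\supset\sln\oplus\{0\}$.

Let $\varrho_s$ be the maximal rank of the analytic map $\tau\mapsto(R(\tau),\sum_j\tau_j)$ for $s$ sweeps with real durations, and let $\varrho_0=0$. Conjugation by $e^{tA_i}$ preserves $\mathfrak g$. Hence, the image of the derivative lies in
\begin{equation}\label{tang}
\{(XR(\tau),\alpha):(X,\alpha)\in\mathfrak g\},
\end{equation}
and $\varrho_s\le\varrho_{s+1}\le\dim\mathfrak g\le n^2+1$.

Suppose that $\varrho_{s+1}=\varrho_s$. Near a point of maximal rank, the image of the map for $s$ sweeps is a submanifold. Appending a sweep with zero durations shows that every vector field $(R,t)\mapsto(A_iR,1)$ is tangent to it. Their brackets are then tangent as well, so $\varrho_s=\dim\mathfrak g$. It follows that $\varrho_{n^2+1}=\dim\mathfrak g$. By analyticity, the image of the derivative for a phase equals \eqref{tang} for almost every $\tau$. Since $\sln R=R\,\sln$, this gives (R1).

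As $\Phi$ is invertible, (R2) only needs to be checked when the first of the $n$ rows belongs to $P$. This gives $q$ determinants, each a homogeneous polynomial in $\Phi$. None vanishes when $\Phi$ shifts the coordinates cyclically by $q$ places, because the stack then lists the coordinate rows in cyclic order. By (R1), the positive multiples of the matrices $\Phi$ that arise from timings contain an open set. So each determinant is a nonzero analytic function of the timing, and is nonzero almost everywhere. This proves (i).

For (ii), let $D$ be the derivative of \eqref{frame} along $\mathcal H$ at $\bar\tau$. Orthonormal frames form a compact set. Hence, there is $c_0>0$, independent of the frame, with $\|D\nu\|\ge2c_0\|\nu\|$ on the $mn$-dimensional space $(\ker D)^\perp$. Take $\mathcal T$ so small that, for every frame, the derivative stays within $c_0$ of $D$ on $\mathcal T$. On each slice of $\mathcal T$ parallel to $(\ker D)^\perp$, the map \eqref{frame} then multiplies distances by at least $c_0$. So the preimage of a Borel set $Y$ has measure at most $c_0^{-mn}\operatorname{vol}(Y)$ in each slice. Fubini's theorem gives the density bound.
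\end{proof}

\section{Proof of Lemma \ref{lem:act}}\label{app:act}
\begin{proof}
Let $v\in\ker P$. Adding $e^{(t-s)A_F}v$ to a closed-loop solution does not change the output. It therefore gives another closed-loop solution with the same input and the same memory update. Uniqueness yields (i).

For (ii), apply $u=0$ on $[s,s+t_d/2]$. The output on this interval determines $Px(s)$ linearly. On $[s+t_d/2,s+t_d]$, apply the minimum-energy input with
\[
\int_{s+t_d/2}^{s+t_d}e^{(s-t)A_F}B_Fu(t)\,dt=-KPx(s),
\]
which exists by controllability. Apply $u=0$ afterwards. The variation-of-constants formula gives the final state and the bound.
\end{proof}

\end{document}
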